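# A Telescoping Proof of Likelihood Consistency for Deterministic Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Mahmud and Lloyd compare automaton models of a partially observable environment by a likelihood that scores only the rewards. Their main theorem says that the likelihood ratio of the true model to a model that errs infinitely often diverges in probability. In this paper we prove that theorem, with almost sure divergence, from one telescoping sum. The proof takes a paragraph and uses no martingale convergence theorem, maximal inequality or law of large numbers. We also examine the two companion theorems, on the marginal likelihood and on state transitions. We show by counterexamples that both are false as stated, and we prove corrected versions.

**Keywords:** partially observable reinforcement learning, deterministic Markov models, consistency, likelihood ratio, Hellinger distance

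## 1. Introduction

An agent that cannot observe the state of its environment must construct a state from its history. In the deterministic Markov models (DMMs) of Mahmud (2010), a finite automaton reads the actions and observations, and its state is used to predict the next reward. Since a DMM does not predict observations, its likelihood is only a partial one, and its consistency needs proof. Mahmud and Lloyd (n.d.) address this in their Theorems 6, 8 and 13. We put an M before their statement numbers to distinguish them from ours.

The central result is Theorem M6, the consistency of the likelihood itself. Its original proof expands an expected log-ratio into KL divergences, bounds the expansion by counting cylinder sets, and then argues from expectations to probabilities. We give a direct proof of a stronger statement.

### 1.1 Our Approach in Brief

Let $Y_n$ be the reciprocal square root of the likelihood ratio. When the model predicts correctly, $Y_n$ does not move. When it errs, $Y_n$ loses at least a fixed fraction $c$ of its value on average. It starts at 1 and is never negative, so

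$$
E\sum_{n:\ \text{the model errs at step } n} Y_n\ \le\ \frac1c .
$$

The terms of a convergent series tend to zero. If the errors never stop, every $Y_n$ is one of these terms, because $Y_n$ keeps its value until the next error. Hence $Y_n\to0$. Appendix A.1 gives the complete argument.

### 1.2 The Problem of Rare Errors

Theorem M6 allows the errors to be arbitrarily rare. Theorem M8 claims the same after the parameters have been integrated out. But the true automaton must then pay up to order $\log n$ in log-likelihood to learn its parameters, and a smaller automaton that errs rarely enough can beat it. So Theorem M8 cannot be proved as stated. We show that its conclusion holds when the number of errors grows faster than $\log n$, and that this order cannot be lowered.

### 1.3 Related Work

Square roots of likelihood ratios go back to Kakutani (1948) and, for dependent data, to Kabanov et al. (1977). Our one-step identity (5) belongs to this theory, and Walker (2004) uses it to study Bayesian consistency. Summing the expected decrements of a nonnegative process is also standard (Robbins and Siegmund, 1971). We claim neither idea. The almost sure form of Theorem M6 can be deduced from the classical theory, so our contribution to that theorem is its proof.

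The shortest earlier route known to us is Kakutani's martingale, which appears in sequential form as the normalized geometric mean of Vovk (2009; 2023, Theorem 5.1). One divides $Y_n$ by the product of the one-step Hellinger affinities, treating zero affinities separately. One then shows that this product tends to zero, and that the quotient is a martingale. Finally, one bounds the quotient by Ville's inequality or Doob's convergence theorem, or by Markov's inequality if convergence in probability is enough.

Our proof needs neither the normalizing product nor the auxiliary martingale and its bound. They are replaced by the observation that the ratio is constant between errors. The classical route is more general, since it also handles errors whose size tends to zero. Such errors cannot occur between two fixed finite models.

Several other results are close in subject. Borkar and Varaiya (1979) study what maximum likelihood identifies in a controlled Markov chain with finitely many candidate parameters. Sunehag and Hutter (2010) prove consistency of a penalized likelihood for history-state maps under ergodicity assumptions. Wang et al. (2026, Theorem 2.1) characterize when a betting martingale on i.i.d. data tends to zero, using martingale convergence and divergence theorems. Murjani and Patel (2026) characterize when a policy makes two automaton models exactly indistinguishable.

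### 1.4 Paper Organization

Section 2 describes the environment and the models. Section 3 defines the likelihoods and states the results, and Section 4 concludes. The proofs are in the Appendix. Its first subsection proves the main theorem and does not depend on the others.

## 2. Modeling the Environment

We recall the setting of Mahmud and Lloyd, first the environment (Section 2.1) and then the models (Section 2.2).

### 2.1 Preliminaries

The sets $\mathcal A$, $\mathcal O$ and $\mathcal R$ of actions, observations and rewards are finite, and $k\triangleq|\mathcal R|$. Histories are elements of $\mathcal H\triangleq(\mathcal A\times\mathcal O)^*$. We fix an arbitrary policy $\pi:\mathcal H\to\mathcal A$.

Before step $n=0,1,\dots$ the history is $h_n\triangleq a_0o_0\cdots a_{n-1}o_{n-1}$. The agent plays $a_n=\pi(h_n)$, and the environment draws $r_no_n$ from a distribution $RO(\cdot\mid h_n,a_n)$. This defines a probability measure $P$, with expectation $E$, on $(\mathcal R\times\mathcal O)^\infty$. The *past* $x_n\triangleq r_0o_0\cdots r_{n-1}o_{n-1}$ determines $h_n$ and $a_n$. Throughout, $C$ is the cylinder of all sequences that extend some given finite data.

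For distributions $p,f$ on $\mathcal R$, the squared Hellinger distance is

$$
d(p,f)\triangleq\frac12\sum_r\Big(\sqrt{p(r)}-\sqrt{f(r)}\Big)^2=1-\sum_r\sqrt{p(r)f(r)}.
$$

It is positive unless $p=f$.

### 2.2 Deterministic Markov Models

A DMM $\xi$ is a deterministic automaton over $\mathcal A\times\mathcal O$, with a finite state set $\mathcal S$ and a transition function $\delta$ that we extend to histories. A *model* equips $\xi$ with a reward distribution $\theta_{s,a}$ and a next-state distribution $\phi_{s,a}$ for each state and action.

The true model is $(\theta^g,\phi^g,\xi^g)$, with states $\mathcal S^g$ and transition function $\delta^g$. Let $q_n$ and $s_n$ be the states of $\xi^g$ and $\xi$ after reading $h_n$. The two predictions of $r_n$ are

$$
p_n\triangleq\theta^g_{q_n,a_n},\qquad f_n\triangleq\theta_{s_n,a_n}.
$$

We need only the following consequence of their standing Assumption M2.

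**Assumption 1** *For every past $x_n$ of positive probability,*

$$
P(r_n=r\mid x_n)=p_n(r),\qquad P(q_{n+1}=q'\mid x_n)=\phi^g_{q_n,a_n}(q'). \tag{1}
$$

The reward and observation at a step may be dependent. No ergodicity is assumed, and probabilities may be zero.

## 3. Inference of the Correct Model

We define the two selection criteria in Section 3.1 and state their consistency properties in Section 3.2.

### 3.1 The Likelihood and the Marginal Likelihood

The likelihood of the first $n$ steps and the likelihood ratio are

$$
L_n(\theta,\xi)\triangleq\prod_{i<n}\theta_{s_i,a_i}(r_i),\qquad 
\Lambda_n\triangleq\frac{L_n(\theta^g,\xi^g)}{L_n(\theta,\xi)}=\prod_{i<n}\frac{p_i(r_i)}{f_i(r_i)}. \tag{2}
$$

The numerator is almost surely positive. We set $\Lambda_n=\infty$ if the denominator is zero.

The marginal likelihood $M_n(\xi)$ is the average of $L_n(\theta,\xi)$ under independent Dirichlet$(1/k,\dots,1/k)$ priors on the $\theta_{s,a}$. Equivalently,

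$$
M_n(\xi)=\prod_{i<n}\hat\theta_i(r_i),\qquad \hat\theta_i(r)\triangleq\frac{m_i(r)+1/k}{1+\sum_{r'}m_i(r')}, \tag{3}
$$

where $m_i(r)$ counts the steps $j<i$ with $(s_j,a_j,r_j)=(s_i,a_i,r)$. We write $B_n\triangleq M_n(\xi^g)/M_n(\xi)$. The closed form in equation (9) of Mahmud and Lloyd omits a normalizing constant. This changes $B_n$ by a fixed factor and affects none of the limiting conclusions.

Finally, let $m_n(s,a,s')$ count the transitions from $s$ to $s'$ under $a$ in the first $n$ steps. The transition estimate is

$$
\hat\phi_n(s'\mid s,a)\triangleq\frac{m_n(s,a,s')+1/|\mathcal S|}{1+\sum_t m_n(s,a,t)}. \tag{4}
$$

### 3.2 Consistency of the Likelihood

Following Mahmud and Lloyd, we treat rewards (type 1) before state transitions (type 2).

#### 3.2.1 Consistency for Rewards (Type 1)

**Definition 2** *The model* errs *at step $n$ if $f_n\ne p_n$.*

**Theorem 3** *The following hold almost surely.*

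*(a) If the model errs infinitely often, then $\Lambda_n\to\infty$.*

*(b) If the model errs at no step $n\ge N$, then $\Lambda_n=\Lambda_N$ for all $n\ge N$.*

Thus the errors made on the observed sequence decide the outcome, whatever happens on other sequences. The main theorem of Mahmud and Lloyd is a special case.

**Corollary 4 (Theorem M6)** *Let $\epsilon>0$. If every sequence in $C$ has $KL(p_n\|f_n)\ge\epsilon$ for infinitely many $n$, then $\Lambda_n\to\infty$ on $C$, almost surely and in probability. If instead there is an $N$ such that $KL(p_n\|f_n)=0$ for all $n\ge N$ on every sequence, then $\Lambda_n$ is almost surely bounded by a constant wherever its denominator is nonzero.*

The nonzero denominator is implicit in the original boundedness claim. It is also necessary, since a model may rule out a possible first reward and be correct ever after.

We turn to the marginal likelihood. Fix $\epsilon>0$ and let

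$$
N_n\triangleq\#\{i<n: KL(p_i\|\hat\theta_i)>\epsilon\}.
$$

Theorem M8 has two parts. One says that $B_n$ stays bounded if the predictions (3) of the two automata agree after a fixed time. This is true, because the later factors cancel and the earlier ones have finitely many positive values. The other says that $B_n\to\infty$ in probability on $C$ if $N_n\to\infty$ on every sequence in $C$. This part is false.

**Proposition 5** *There are an environment, a policy and DMMs $\xi^g,\xi$ such that, for $0<\epsilon<\log 2$, every sequence has $\liminf N_n/\log n>0$, and yet $B_n\to0$ almost surely.*

In this example the posterior odds come to favor the wrong automaton, whatever positive prior weights are used. Slightly more frequent errors prevent this.

**Theorem 6** *Let $K\triangleq k|\mathcal S^g||\mathcal A|$. There is a $c>0$, depending only on $\epsilon$ and $\theta^g$, such that almost surely*

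$$
\log B_n\ge cN_n-(K+5)\log n\quad\text{for all large } n.
$$

*In particular, $B_n\to\infty$ almost surely on the event $N_n/\log n\to\infty$.*

#### 3.2.2 Consistency for State Transitions (Type 2)

In the terminology of Mahmud and Lloyd, $s\in\mathcal S$ *models* $q\in\mathcal S^g$ if $s$ occurs infinitely often on every sequence in $C$, and all but finitely many extensions of the data that lead to $s$ also lead to $q$. Assumption M12 concerns distinct true states that recur on $C$. It asks for a history that follows each of them infinitely often and takes them to states whose rewards differ under an action played infinitely often at both.

Theorem M13 assumes M12 and that $B_n$ is bounded in probability. It asserts that $\hat\phi_n(s'\mid s,a)\to\phi^g_{q,a}(q')$ almost surely whenever $s$ models $q$, $s'$ models $q'$, and $(s,a)$ recurs on every sequence in $C$.

**Proposition 7** *There is an instance satisfying all these hypotheses, with $B_n\equiv1$, in which $\hat\phi_n(s'\mid s,a)\to1/2$ almost surely and $\phi^g_{q,a}(q')=1$.*

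The cause is that several states of $\xi$ can model one true state, so their estimates have to be added. There is also a second difficulty. The example of Proposition 5 satisfies M12 and has bounded $B_n$, yet its $\xi$ merges two true states. To exclude this we use a quantitative form of identifiability.

**Definition 8** *On a given sequence, a pair $(s,q)$ is* recurrent *if $(s_i,q_i)=(s,q)$ infinitely often. The sequence is* separating *if, for any recurrent pairs $(s,q)$ and $(s,q')$ with $q\neq q'$, there are $h\in\mathcal H$ and $a\in\mathcal A$ such that*

1. *$\theta^g_{\delta^g(q,h),a}\ne\theta^g_{\delta^g(q',h),a}$, and*
2. *$\min(V_n,V'_n)/\log n\to\infty$, where $V_n$ and $V_n'$ count the visits to the two pairs that are followed by $h$ and then $a$ within the first $n$ steps.*

**Theorem 9** *On almost every separating sequence with $\liminf B_n<\infty$, each state $s$ visited infinitely often belongs to exactly one recurrent pair $(s,\psi(s))$. Moreover, if $(s,a)$ occurs infinitely often, then for every $q'\in\mathcal S^g$,*

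$$
\sum_{s':\,\psi(s')=q'}\hat\phi_n(s'\mid s,a)\ \longrightarrow\ \phi^g_{\psi(s),a}(q').
$$

By Fatou's lemma, boundedness in probability on $C$ implies $\liminf B_n<\infty$ almost surely on $C$. When $\psi$ is one-to-one, the displayed limit is the conclusion of Theorem M13.

## 4. Conclusion

The reward likelihood is consistent for a simple reason: the reciprocal square root of the likelihood ratio is summable over the errors and constant between them. This proves the main theorem of Mahmud and Lloyd in full, and almost surely. The marginal likelihood needs more from the policy, which must expose errors often enough to outweigh the logarithmic cost of learning parameters.

## Appendix A. Proofs for Section 3

In almost sure statements we discard the null set of sequences that have a prefix of probability zero. On the remaining sequences $p_i(r_i)>0$ for all $i$.

### A.1 Proof of Consistency of the Likelihood

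**Proof [Theorem 3]** Put

$$
Y_n\triangleq\Lambda_n^{-1/2}=\prod_{i<n}\sqrt{f_i(r_i)/p_i(r_i)},\qquad d_n\triangleq d(p_n,f_n).
$$

Both are nonnegative real functions of the past $x_n$, which has finitely many possible values. At a step without error, $Y_{n+1}=Y_n$. This proves (b). By (1),

$$
E[Y_{n+1}\mid x_n]=Y_n\sum_r\sqrt{p_n(r)f_n(r)}=Y_n-d_nY_n. \tag{5}
$$

Taking expectations and summing over $n<m$ gives

$$
E\sum_{n<m}d_nY_n=1-E\,Y_m\le1 .
$$

By monotone convergence, $\sum_n d_nY_n<\infty$ almost surely. The number $d_n$ depends only on the triple $(q_n,s_n,a_n)$, so at errors it is at least some constant $c>0$. If there are infinitely many errors, it follows that $Y_n\to0$ along the steps at which they occur. For an arbitrary $n$ we have $Y_n=Y_{n'}$, where $n'$ is the first such step with $n'\ge n$. Hence $Y_n\to0$, which proves (a). ∎

**Proof [Corollary 4]** We have $KL(p_n\|f_n)>0$ exactly when the model errs at step $n$. So (a) gives the first claim, since almost sure divergence implies divergence in probability. Under the second hypothesis, (b) shows that every $\Lambda_n$ is one of $\Lambda_0,\dots,\Lambda_N$, and these have finitely many possible values. ∎

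### A.2 Proofs for the Marginal Likelihood

**Proof [Proposition 5]** Take one observation, rewards $\{0,1\}$ and actions $\{a,b\}$. The true automaton alternates between two states, so that $q_n=n\bmod2$. Action $a$ always pays $0$, and action $b$ pays $q_n$. The policy plays $b$ at the steps $512^j$ and $512^j+1$ for $j\ge1$, and plays $a$ otherwise. Let $\xi$ have one state.

We first bound $N_n$ on every sequence, including those of probability zero. Suppose that before step $t=512^j$, action $b$ has paid $u$ zeros and $v$ ones. If $u\le v$, then $\hat\theta_t(0)\le1/2$. If $u>v$, then after one more reward the zeros are still at least as many as the ones, so $\hat\theta_{t+1}(1)\le1/2$. Since $p_t(0)=p_{t+1}(1)=1$, one of these two steps has KL divergence at least $\log2$. Therefore $\liminf N_n/\log n\ge1/\log512$.

Now consider the sequence that has probability one. A state-action pair that has seen $m$ rewards, all zero, contributes to (3) the factor

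$$
\prod_{j<m}\frac{j+1/2}{j+1}=4^{-m}\binom{2m}{m}=\Theta\big((m+1)^{-1/2}\big).
$$

Each true state sees action $a$ at $n/2-O(\log n)$ of the first $n$ steps, and the factors for $b$ are at most 1. So $M_n(\xi^g)=O(1/n)$.

For $\xi$, action $a$ contributes $\Theta(n^{-1/2})$. Action $b$ pays $0,1,0,1,\dots$, and (3) gives each zero probability $1/2$ and each one probability at least $1/4$. At most $\log_{512}n$ such pairs have begun, so $b$ contributes at least $8^{-\log_{512}n}=n^{-1/3}$. Hence

$$
B_n=O\big(n^{-1+1/2+1/3}\big)=O\big(n^{-1/6}\big).\qquad\blacksquare
$$

Assumption M12 holds in this example, with the empty history and action $b$. The example also locates the gap in the original proof of Theorem M8. That proof treats the sum $\log[M_n(\xi^g)/L_n(\theta^g,\xi^g)]$ as bounded because its terms tend to zero. Here the sum tends to $-\infty$.

The corrected theorems need two lemmas. A *forecaster* $f$ is any rule that assigns to each past $x_i$ a distribution $f_i$ on $\mathcal R$. Define $\Lambda_n^f$ by the last product in (2), and put $Y^f_n\triangleq(\Lambda_n^f)^{-1/2}$ and $D_n^f\triangleq\sum_{i<n}d(p_i,f_i)$. The first lemma is the classical Hellinger bound, summed over a family.

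**Lemma 10** *Let $\beta\ge0$, and for each $n$ let $F_n$ be a nonrandom set of at most $(n+1)^\beta$ forecasters. Almost surely, for all large $n$ and all $f\in F_n$,*

$$
\log\Lambda_n^f\ge2D_n^f-(2\beta+4)\log(n+1).
$$

**Proof** Identity (5) holds for every forecaster, and $D^f_{n+1}$ is a function of $x_n$. Since $(1-t)e^t\le1$, induction gives $E[Y_n^fe^{D_n^f}]\le1$. Therefore

$$
\sum_n(n+1)^{-\beta-2}\sum_{f\in F_n}Y_n^fe^{D_n^f}
$$

has finite expectation. Almost surely its terms are eventually at most 1, and then $Y_n^fe^{D_n^f}\le(n+1)^{\beta+2}$ for each $f\in F_n$. Taking logarithms gives the claim. ∎

The second lemma is a crude form of the usual redundancy bound for Dirichlet mixtures (compare Krichevsky and Trofimov, 1981).

**Lemma 11** *For $n\ge1$, $\;M_n(\xi^g)\ge(kn)^{-K}L_n(\theta^g,\xi^g)$.*

**Proof** Fix a pair $(q,a)$, with reward counts $m_r$ that sum to $m\le n$. Its contribution to $M_n(\xi^g)$ is

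$$
\frac1{m!}\prod_r\prod_{j<m_r}\Big(j+\frac1k\Big)
\ \overset{(i)}{\ge}\ (kn)^{-k}\,\frac{\prod_rm_r!}{m!}
\ \overset{(ii)}{\ge}\ (kn)^{-k}\prod_r\theta^g_{q,a}(r)^{m_r}.
$$

For (i), the inner product is 1 if $m_r=0$, and otherwise it is at least $(m_r-1)!/k\ge m_r!/(kn)$. Step (ii) holds because a multinomial probability is at most 1. Now multiply over all pairs $(q,a)$. ∎

**Proof [Theorem 6]** For fixed $p$, if $d(p,f)\to0$ then $f\to p$, and so $KL(p\|f)\to0$. There are finitely many true distributions $p$. Hence there is a $c>0$ such that $KL(p_i\|f)>\epsilon$ implies $d(p_i,f)\ge c/2$, and so $2D_n^{\hat\theta}\ge cN_n$. Apply Lemma 11, and then Lemma 10 with $F_n=\{\hat\theta\}$ and $\beta=0$. Almost surely, for large $n$,

$$
\log B_n\ge\log\Lambda_n^{\hat\theta}-K\log(kn)\ge cN_n-4\log(n+1)-K\log(kn).
$$

The subtracted terms are eventually at most $(K+5)\log n$ in total. ∎

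### A.3 Proofs for State Transitions

This subsection alone uses Lévy's extension of the Borel–Cantelli lemmas (Williams, 1991, Theorem 12.15). If each event $E_i$ is determined by $x_{i+1}$, then almost surely on $\{\sum_iP(E_i\mid x_i)=\infty\}$,

$$
\frac{\sum_{i<n}1_{E_i}}{\sum_{i<n}P(E_i\mid x_i)}\to1. \tag{6}
$$

**Proof [Proposition 7]** Let the observations be independent fair bits. Let $\mathcal R=\{0,1\}$ with the reward always $0$, and let $\mathcal A=\{a,b\}$. The true automaton has one state $q$, so M12 is vacuous and $\phi^g_{q,a}(q)=1$.

The automaton $\xi$ has states $s,t$ and starts at $s$. It stays at $s$ on observation $0$, moves from $s$ to $t$ on observation $1$, and always returns from $t$ to $s$. The policy plays $a$ at $s$ and $b$ at $t$.

Both automata group the rewards by action alone, so $B_n=1$ for all $n$. On every sequence $(s,a)$ occurs infinitely often, and $s$ models $q$. The hypotheses of Theorem M13 therefore hold with $s'=s$ and $q'=q$. But (6), applied to $E_i=\{s_i=s_{i+1}=s\}$, gives $\hat\phi_n(s\mid s,a)\to1/2$ almost surely. ∎

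**Proof [Theorem 9]** We begin with a counting argument from the method of types (Csiszár, 1998). Let $F_n$ consist of the forecasters $f_i=\theta_{s_i,a_i}$ in which each $\theta_{s,a}$ is proportional to a nonzero vector in $\{0,\dots,n\}^k$. Then $|F_n|\le(n+1)^{k|\mathcal S||\mathcal A|}$.

Empirical frequencies maximize $L_n(\cdot,\xi)$, so for $n\ge1$ the set $F_n$ contains a maximizer. The average $M_n(\xi)$ is at most the maximum. Lemmas 10 and 11 now give, almost surely,

$$
\log B_n\ge2\min_{f\in F_n}D_n^f-O(\log n). \tag{7}
$$

Suppose that a separating sequence has recurrent pairs $(s,q)$ and $(s,q')$ with $q\ne q'$. Take $h$ and $a$ from Definition 8, and let $p\ne p'$ be the two true reward distributions in its first condition. After either pair is followed by $h$ and $a$, a forecaster in $F_n$ makes the same prediction $u=\theta_{\delta(s,h),a}$. Since $\sqrt d$ is a metric, one of $d(p,u)$ and $d(p',u)$ is at least $d(p,p')/4$. Hence

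$$
D_n^f\ge\tfrac14\,d(p,p')\min(V_n,V_n')\quad\text{for all }f\in F_n .
$$

By (7), $B_n\to\infty$, contrary to the hypothesis. Each state visited infinitely often lies in some recurrent pair, because $\mathcal S^g$ is finite. So it lies in exactly one, and $q_i=\psi(s_i)$ for all large $i$.

For the limit, fix $s,q,a,q'$. Let $U_n$ count the steps $i<n$ with $(s_i,q_i,a_i)=(s,q,a)$, and put

$$
E_i\triangleq\{(s_i,q_i,a_i,q_{i+1})=(s,q,a,q')\}.
$$

By (1), $\sum_{i<n}P(E_i\mid x_i)=\phi^g_{q,a}(q')\,U_n$. So $\sum_{i<n}1_{E_i}/U_n\to\phi^g_{q,a}(q')$ almost surely on $\{U_n\to\infty\}$. This is (6) when $\phi^g_{q,a}(q')>0$, and otherwise every $E_i$ is null. The limit holds simultaneously for the finitely many choices of $s,q,a,q'$.

Now take $q=\psi(s)$ with $(s,a)$ occurring infinitely often. Since $q_i=\psi(s_i)$ eventually, we have $U_n\to\infty$, and (4) gives

$$
\sum_{s':\,\psi(s')=q'}\hat\phi_n(s'\mid s,a)=\frac{\sum_{i<n}1_{E_i}+O(1)}{U_n+O(1)}\longrightarrow\phi^g_{\psi(s),a}(q').\qquad\blacksquare
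$$

## References

Vivek Borkar and Pravin Varaiya. Adaptive control of Markov chains, I: Finite parameter set. *IEEE Transactions on Automatic Control*, 24(6):953–957, 1979.

Imre Csiszár. The method of types. *IEEE Transactions on Information Theory*, 44(6):2505–2523, 1998.

Yuri M. Kabanov, Robert Sh. Liptser, and Albert N. Shiryaev. On the question of absolute continuity and singularity of probability measures. *Mathematics of the USSR-Sbornik*, 33(2):203–221, 1977.

Shizuo Kakutani. On equivalence of infinite product measures. *Annals of Mathematics*, 49(1):214–224, 1948.

Raphail E. Krichevsky and Victor K. Trofimov. The performance of universal encoding. *IEEE Transactions on Information Theory*, 27(2):199–207, 1981.

M. M. Hassan Mahmud. Constructing states for reinforcement learning. In *Proceedings of the 27th International Conference on Machine Learning*, 2010.

M. M. Hassan Mahmud and John W. Lloyd. Deterministic-probabilistic models for partially observable reinforcement learning problems. Technical report, The Australian National University, n.d.

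Kabir Murjani and Nisarg Patel. Exact distinguishability in non-Markovian decision processes. arXiv:2610.01527, 2026.

Herbert Robbins and David Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, pages 233–257. Academic Press, 1971.

Peter Sunehag and Marcus Hutter. Consistency of feature Markov processes. In *Proceedings of the 21st International Conference on Algorithmic Learning Theory*, 2010.

Vladimir Vovk. Merging of opinions in game-theoretic probability. *Annals of the Institute of Statistical Mathematics*, 61:969–993, 2009.

Vladimir Vovk. Logic of subjective probability. arXiv:2309.01173, 2023.

Stephen Walker. New approaches to Bayesian consistency. *Annals of Statistics*, 32(5):2028–2043, 2004.

Hongjian Wang, Shubhada Agrawal, and Aaditya Ramdas. Almost sure null bankruptcy of testing-by-betting strategies. In *Conference on Learning Theory*, 2026. arXiv:2602.08888.

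David Williams. *Probability with Martingales*. Cambridge University Press, 1991.
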